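# On the Sharp Integrability of KKT Functions for Generic Nonsmooth Problems over $L^p$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global minimizers of integral functionals under pointwise constraints with locally Lipschitz data and compact ground sets. We ask how integrable a KKT function can be chosen for almost every affine perturbation of the constraints, without any constraint qualification. For inequality constraints and integrands that are differences of convex functions, with suitably integrable constants, it can be chosen in $L^r$ for all $r<2$, and we characterize the exact scale of integrability. This follows from a bound, with the best constant, on the distribution of the multipliers of a nonconvex program. Two constructions show that the assumptions are essential. If the gradient of the integrand has only a prescribed non-Lipschitz modulus of continuity, nothing beyond $L^1$ can be guaranteed. With one equality constraint, no integrability can be guaranteed, even if the integrand and the equation are linear.

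**Key Words.** Integral functionals, KKT functions, value functions, generic optimality conditions, DC functions, Nikodym sets.

## 1. Introduction

In Ref. 1, Outrata and Römisch derive optimality conditions for minimizing an integral functional over $L^p(\Omega;\mathbb R^n)$ subject to
$$x(s)\in\Theta(s),\qquad G(s,x(s))\in\Lambda(s),\qquad\text{for a.e. } s\in\Omega .$$
The multipliers of the second constraint form a function $\lambda$ on $\Omega$, the Karush–Kuhn–Tucker (KKT) function. Their Theorem 3.3 yields $\lambda\in L^1$ for Lipschitz data if a constraint qualification holds and a certain pseudo-Lipschitz modulus belongs to $L^p$. They point out that the last hypothesis is hard to verify from the data.

We determine what can be obtained without these two hypotheses when the sets $\Theta(s)$ are compact. Some problems must be excluded, since $\min\{y\mid y^2\le0\}$ has no multiplier. We therefore add to $G$ an affine function of $x(s)$, independent of $s$, and discard a null set of such perturbations. The question is for which nondecreasing $\Phi$ one can then guarantee a KKT function with $\int_\Omega\Phi(|\lambda|_\infty)\,d\mu<\infty$. Under the integrability assumptions of Section 2, the answer for global solutions is as follows.

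| Constraints | Integrand | Guaranteed $\Phi$ |
|---|---|---|
| inequalities | difference of convex functions (DC) | exactly those with $\int_1^\infty\Phi(t)t^{-3}dt<\infty$ |
| inequalities | locally Lipschitz, or $C^1$ with a prescribed non-Lipschitz modulus for the gradient | exactly those with $\Phi(t)=O(t)$ |
| one linear equation | linear | no unbounded one |

In the first case, only the objective has any structure. The constraint functions are arbitrary locally Lipschitz functions, and the ground sets may be fractal or encode integrality conditions.

Generic existence of multipliers has a long history. Clarke (Ref. 2) proved calmness for almost every right-hand side of the inequalities, using the monotonicity of the value function. The $L^1$ assertion in the second row follows readily from this idea, and we do not claim it as new. Generic constraint qualifications were obtained for smooth data in Ref. 3 and for definable data in Ref. 4. Ref. 5 studies regularity at almost every parameter of a randomly perturbed parametric program. These results do not describe the distribution of the multipliers.

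The exponent 2 is suggested by the square-root singularities of generic smooth one-parameter programs (Ref. 6). Quantitative estimates under random coefficients are known from the smoothed analysis of linear programs (Ref. 7) and binary programs (Ref. 8). As in Ref. 8, we allow an arbitrary ground set and treat one random row at a time. To our knowledge, neither a bound beyond $L^1$ for general nonsmooth nonconvex constraints nor the obstructions in the last two rows were known.

Section 2 states the main theorem. Section 3 proves the upper bounds, and Section 4 constructs the examples. The Appendix (Section 5) states three results from real analysis that we use.

The following notation is used. $|\cdot|$ is the Euclidean norm, $|\cdot|_\infty$ is the maximum norm, and $\mathbb B$ is the closed unit ball. Lebesgue measure is denoted by $\operatorname{meas}$. The symbols $\partial$, $N$, $D^*$ denote the limiting subdifferential, normal cone, and coderivative (Ref. 9). For $w\in L^1(\mathbb R^n)$ of bounded variation, $\|Dw\|$ is its total variation, which equals $\int|\nabla w|$ for smooth $w$.

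## 2. Problem Formulation and Preliminaries

Let $(\Omega,\mathcal S,\mu)$ be a complete finite measure space and let $1\le p\le\infty$. For $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, consider
$$
\begin{aligned}
\min\quad&\int_\Omega f(s,x(s))\,\mu(ds),\\
\text{s.t.}\quad&x(s)\in\Theta(s),\quad G(s,x(s))-Ax(s)+b\in\Lambda(s),\quad\text{for a.e. }s,\\
&x\in L^p(\Omega;\mathbb R^n).
\end{aligned}\tag{1}
$$
Throughout, the data satisfy the following conditions.

- $f$ and $G$ are measurable in $s$ and locally Lipschitz in the second argument.
- $\Theta$ and $\Lambda$ are measurable, with nonempty compact and nonempty closed values, respectively.
- The function $s\mapsto\max_{y\in\Theta(s)}|y|$ is in $L^p$, and $s\mapsto\max_{y\in\Theta(s)}|f(s,y)|$ is in $L^1$.

In particular, the oscillation
$$V(s):=\max_{\Theta(s)}f(s,\cdot)-\min_{\Theta(s)}f(s,\cdot)$$
is integrable. A solution always means a global minimizer. Fixing $s$ and dropping it from the notation, we obtain the program
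$$\min\ f(y),\qquad\text{s.t. } y\in\Theta,\quad G(y)-Ay+b\in\Lambda .\tag{2}$$
Its optimal value is denoted by $v(A,b)$ and equals $+\infty$ if (2) is infeasible. By Ref. 9, Theorems 14.37 and 14.60, problem (1) is solvable if and only if (2) is feasible for a.e. $s$. Its solutions are then the measurable functions that solve (2) for a.e. $s$.

**Definition 2.1.** A *multiplier* at a solution $\hat y$ of (2) is a vector $\lambda$ such that
$$\lambda\in N_\Lambda(G(\hat y)-A\hat y+b),\qquad 0\in\partial f(\hat y)+D^*G(\hat y)(\lambda)-A^T\lambda+N_\Theta(\hat y).\tag{3}$$
A *KKT function* of a solution $\hat x$ of (1) is a measurable function whose value at a.e. $s$ is a multiplier at $\hat x(s)$.

These are the conditions (20) of Ref. 1.

**Definition 2.2.** A nondecreasing function $\Phi:[0,\infty)\to[0,\infty)$ is *guaranteed* for a class of data if, for all data in the class and for almost every $(A,b)$, every solution of (1) has a KKT function with
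$$\int_\Omega\Phi(|\lambda(s)|_\infty)\,\mu(ds)<\infty .\tag{4}$$

**Definition 2.3.** A function is *DC on $\Theta$ with constant $L$* if it agrees on $\Theta$ with $f_1-f_2$, where $f_j$ is convex and $L_j$-Lipschitz on $\mathbb R^n$ and $L_1+L_2\le L$.

Finite convex functions and functions with locally Lipschitz gradient are DC on every compact set. So are their finite maxima and minima. We use two hypotheses.

**(I)** $\Lambda(s)-\mathbb R^m_+\subset\Lambda(s)$ for all $s$.

**(D)** For all $s$, $f(s,\cdot)$ is DC on $\Theta(s)$ with constant $L(s)$, where $L$ is measurable and $LV\in L^1$.

Hypothesis (I) covers systems of inequalities and finite disjunctions of such systems. We call $\omega:[0,\infty)\to[0,\infty)$ a *non-Lipschitz modulus* if it is continuous, concave, and nondecreasing, with $\omega(0)=0$ and $\omega(r)/r\to\infty$ as $r\downarrow0$.

**Theorem 2.1.** Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing.

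(i) $\Phi$ is guaranteed for the data satisfying (I) and (D) if and only if $\int_1^\infty\Phi(t)t^{-3}dt<\infty$.

(ii) $\Phi$ is guaranteed for the data satisfying (I) if and only if $\Phi(t)=O(t)$ as $t\to\infty$. The same holds for the subclass in which $\nabla f(s,\cdot)$ exists and has a given non-Lipschitz modulus of continuity.

(iii) No unbounded $\Phi$ is guaranteed for the data with $n=2$, $m=1$, $\Lambda=\{0\}$, $f(s,\cdot)$ linear, and $G(s,\cdot)$ affine.

The counterexamples work for every $p$ and for all $(A,b)$ in a neighborhood of the origin.

The positive assertions concern one particular multiplier. Put $\lambda^*(A,b):=\nabla_bv(A,b)$ if $v(A,\cdot)$ is finite near $b$ and Fréchet differentiable at $b$. Put $\lambda^*(A,b):=0$ otherwise. The next lemma is a version of the classical relation between multipliers and value functions (Refs. 2, 10).

**Lemma 2.1.** Let (I) hold. Then $\lambda^*$ is nonnegative and jointly measurable in $(s,A,b)$. For all $s$ and $A$ and almost every $b$, it is a multiplier at every solution of (2). For almost every $(A,b)$, it is a KKT function of every solution of (1).

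**Proof.** The function $\tilde v:=\min\{v,1+\max_\Theta f\}$ is finite and, by (I), nondecreasing in each $b_i$. By Theorem 5.1, $\tilde v(A,\cdot)$ is differentiable almost everywhere. If (2) is feasible at such a point $b$, then continuity of $\tilde v(A,\cdot)$ at $b$ shows that $v(A,\cdot)=\tilde v(A,\cdot)$ near $b$.

By Ref. 9, Proposition 8.5, there is then a $C^1$ function $h\le v(A,\cdot)$ near $b$ with $h(b)=v(A,b)$ and $\nabla h(b)=\lambda^*$. Let $\hat y$ solve (2) and put $\hat z:=G(\hat y)-A\hat y+b$. For $(y,z)\in\Theta\times\Lambda$, the point $y$ is feasible for the parameter $z-G(y)+Ay$. Hence
$$f(y)-h(z-G(y)+Ay)\ge0$$
on $\Theta\times\Lambda$ near $(\hat y,\hat z)$, with equality at that point. Varying $z$ gives the first relation in (3). Varying $y$ gives the second, by the sum and chain rules (Ref. 9, Corollary 10.9 and Theorem 10.49).

Since $\Theta$ is compact, $v$ is lower semicontinuous (lsc) in $(A,b)$. It is therefore a normal integrand (Ref. 9, Proposition 14.47), and hence jointly measurable. By monotonicity, differentiability of $\tilde v$ in $b$ can be tested, and its gradient computed, with rational increments. Thus $\lambda^*$ and the set of nondifferentiability are jointly measurable. The last assertion follows from the Fubini theorem. $\square$

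## 3. Upper Bounds

### 3.1. Distribution of the Multipliers

In this subsection, $s$ is fixed.

**Theorem 3.1.** In program (2), let $\Lambda-\mathbb R^m_+\subset\Lambda$ and let $f$ be DC on $\Theta$ with constant $L$. Denote the $i$th row of $(A,b)$ by $(a,\beta)\in\mathbb R^n\times\mathbb R$ and fix the other rows. Let $w\in L^1(\mathbb R^n)$ be nonnegative and of bounded variation. Then, for every Borel function $\chi\ge0$ on $(0,\infty)$,
$$\iint_{\{\lambda_i^*>0\}}\chi(\lambda_i^*)\,w(a)\,d\beta\,da\ \le\ LV\,\|Dw\|\int_0^\infty\frac{\chi(t)}{t^3}\,dt .\tag{5}$$

The proof exchanges the objective and the constraint, a familiar device that inverts the value function (see, e.g., Ref. 11). The inverse is convex in $a$, whatever the constraints are. We then apply the following inequality. Its proof resembles the usual bound for the weighted perimeter of a convex set by the divergence theorem.

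**Lemma 3.1.** Let $\varphi_0,\varphi_1$ be convex and Lipschitz on $\mathbb R^n$. Let $F=f_1-f_2$, with $f_j$ as in Definition 2.3. Let $H:\mathbb R\to[0,\eta]$ be $C^1$ with bounded derivative, and let $w$ be as in Theorem 3.1. Then
$$\int H'(\varphi_1-\varphi_0)\,\big[F(\nabla\varphi_1)-F(\nabla\varphi_0)\big]\,w\,da\le\eta L\|Dw\| .\tag{6}$$

**Proof.** Suppose first that $\varphi_0,\varphi_1,f_1,f_2,w$ are smooth and that $w$ has compact support. Put
$$\Delta:=\varphi_1-\varphi_0,\qquad\varphi_\theta:=(1-\theta)\varphi_0+\theta\varphi_1,\qquad X_j:=\int_0^1\nabla f_j(\nabla\varphi_\theta)\,d\theta .$$
Then $|X_j|\le L_j$ and $f_j(\nabla\varphi_1)-f_j(\nabla\varphi_0)=\langle X_j,\nabla\Delta\rangle$. A product of two positive semidefinite matrices has nonnegative trace, so
$$\operatorname{div}X_j=\int_0^1\operatorname{tr}\big[\nabla^2f_j(\nabla\varphi_\theta)\,\nabla^2\varphi_\theta\big]\,d\theta\ge0 .$$
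For every $C^1$ function $u$ with $0\le u\le\eta$, it follows that
$$\int\langle X_j,\nabla u\rangle w=-\int uw\operatorname{div}X_j-\int u\langle X_j,\nabla w\rangle\le\eta L_j\|Dw\| .$$
Take $u=H(\Delta)$ for $j=1$ and $u=\eta-H(\Delta)$ for $j=2$. Adding the two inequalities gives (6).

In general, mollify $\varphi_0,\varphi_1,f_1,f_2$. This preserves convexity and the Lipschitz bounds. The functions converge uniformly, and the gradients of the first two converge boundedly almost everywhere. Hence (6) passes to the limit. Finally, by mollification and cutoff, $w$ is an $L^1$ limit of nonnegative smooth functions $w_k$ with compact support and $\limsup\|Dw_k\|\le\|Dw\|$. The factor multiplying $w$ in (6) is bounded, so this limit can be taken too. $\square$

**Proof of Theorem 3.1.** *Step 1: Reduction to one inequality.* Let $z(y)$ be the vector $G(y)-Ay+b$ for $(a,\beta)=(0,0)$, and let $e_i$ be the $i$th unit vector. The set
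$$\{(y,r)\in\Theta\times\mathbb R\mid z(y)+re_i\in\Lambda\}$$
is closed and stable under decreasing $r$. It therefore has the form $\{r\le-g(y)\}$ with an lsc function $g:\Theta\to[-\infty,\infty]$. Thus
$$v(a,\beta)=\min\{f(y)\mid y\in\Theta,\ \beta\le\langle a,y\rangle-g(y)\}.$$
Let $B$ be the set of $(a,\beta)$ at which $v(a,\cdot)$ is locally finite and has a derivative $\lambda\in(0,\infty)$. It suffices to prove (5) with $B$ and $\lambda$ in place of $\{\lambda_i^*>0\}$ and $\lambda_i^*$.

On a bounded open set of parameters, $v$ does not change if $g$ is truncated at sufficiently large positive and negative levels. By monotone convergence, we may thus assume that $g$ is bounded.

*Step 2: The inverse value function.* For $t\ge t_0:=\min_\Theta f$, put
$$\varphi(t,a):=\max\{\langle a,y\rangle-g(y)\mid y\in\Theta,\ f(y)\le t\}.\tag{7}$$
This function is upper semicontinuous, nondecreasing in $t$, and convex and Lipschitz in $a$. Moreover,
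$$v(a,\beta)\le t\iff\beta\le\varphi(t,a).\tag{8}$$
Let $R$ be the Borel set of $(t,a)$, $t>t_0$, at which $\sigma(t,a):=\partial\varphi(t,a)/\partial t$ exists and lies in $(0,\infty)$. We claim that, for every $t>t_0$ and every Borel $\zeta\ge0$ on $(0,\infty)$,
$$\int_{\{a\mid(t,a)\in R\}}\zeta(\sigma(t,a))\,w(a)\,da\le L\|Dw\|\int_0^\infty\zeta .\tag{9}$$
This is an inequality between Radon measures, so we may assume that $\zeta$ is continuous with compact support. Extend it by zero to $\mathbb R$.

Let $0<h<t-t_0$, $\varphi_0:=\varphi(t-h,\cdot)$, and $\varphi_1:=\varphi(t,\cdot)$. Every maximizer in (7) is a subgradient with respect to $a$. Hence, for almost every $a$, the points $y^j:=\nabla\varphi_j(a)$ belong to $\Theta$ and are the unique maximizers.

If $f(y^1)\le t-h$, then $y^1=y^0$. Otherwise, $f(y^1)>t-h\ge f(y^0)$. In both cases,
$$f(y^1)-f(y^0)\ge0 .$$
If $(t,a)\in R$, then $\varphi(t',a)<\varphi(t,a)$ for all $t'\in[t_0,t)$. This forces $f(y^1)=t$, and so
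$$f(y^1)-f(y^0)\ge h .$$
Apply Lemma 3.1 with $H(r):=h\int_0^{r/h}\zeta$ and $\eta:=h\int\zeta$. After division by $h$, the last two inequalities give
$$\int_{\{a\mid(t,a)\in R\}}\zeta\Big(\frac{\varphi(t,a)-\varphi(t-h,a)}h\Big)\,w(a)\,da\le L\|Dw\|\int_0^\infty\zeta .$$
The Fatou lemma yields (9) as $h\downarrow0$.

*Step 3: Change of variables.* Let $(a,\beta)\in B$ and $t:=v(a,\beta)$. Then $t_0<t\le t_0+V$. Since $v(a,\cdot)$ is monotone and has a positive derivative at $\beta$, it takes the value $t$ only at $\beta$. By (8), $\varphi(t,a)=\beta$. For each $\theta>0$ and all small $h\ne0$,
$$v(a,\beta+h/\lambda-\theta|h|)<t+h<v(a,\beta+h/\lambda+\theta|h|).$$
By (8), this gives $|\varphi(t+h,a)-\beta-h/\lambda|\le\theta|h|$. Thus $(t,a)\in R$ and $\sigma(t,a)=1/\lambda$.

Put $\zeta(\sigma):=\sigma\chi(1/\sigma)$, so that $\chi(\lambda)=\zeta(1/\lambda)\lambda$. By Theorem 5.2,
$$\int_{\{\beta\mid(a,\beta)\in B\}}\chi(\lambda)\,d\beta\le\int_{\{t\le t_0+V\mid(t,a)\in R\}}\zeta(\sigma(t,a))\,dt .$$
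Multiply by $w(a)$, integrate over $a$, and apply the Tonelli theorem and (9). Since $\int_0^\infty\zeta=\int_0^\infty\chi(t)t^{-3}dt$, we obtain (5). $\square$

**Example 3.1.** The right-hand side of (5) cannot be multiplied by a factor smaller than 1, in any dimension. Let $0<\delta<1$, $m=1$, and
$$f(y)=|y|,\qquad G(y)=(1-\delta)|y|,\qquad\Theta=\mathbb B,\qquad\Lambda=\mathbb R_- .$$
Let $w$ be the uniform probability density on $\mathbb B$. Then $L=V=1$ and $\|Dw\|=n$. For $0<\beta<\sigma:=|a|-1+\delta$, one has $v=\beta/\sigma$ and $\lambda^*=1/\sigma$.

Let $\chi$ be the characteristic function of $(t,\infty)$, with $t\ge1/\delta$. The right-hand side of (5) is $n/(2t^2)$. The left-hand side is at least
$$\int_0^{1/t}\sigma\,n(1-\delta+\sigma)^{n-1}d\sigma\ge(1-\delta)^{n-1}\frac n{2t^2},$$
and $\delta$ can be taken arbitrarily small.

Theorem 3.1 applies directly to programs with random coefficients.

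**Corollary 3.1.** Let the data be as in Theorem 3.1. Let the entries of $(A,b)$ be independent Gaussian variables with arbitrary means and variance $\gamma^2>0$. Almost surely, $\lambda^*$ is a multiplier at every solution of (2), and
$$\mathbb P(\lambda_i^*>t)\le\frac{LV\sqrt n}{5\gamma^2t^2},\qquad t>0,\quad i=1,\dots,m .$$

**Proof.** The first assertion follows from Lemma 2.1. For the second, condition on the other rows. The density $w$ of $a$ satisfies $\|Dw\|\le\sqrt n/\gamma$, and the density of $\beta$ is at most $1/(\gamma\sqrt{2\pi})$. Apply (5) and note that $2\sqrt{2\pi}>5$. $\square$

The bound does not depend on $m$, $G$, or $\Lambda$.

### 3.2. Integrable KKT Functions

The next statement, together with Lemma 2.1, proves the sufficiency assertions of Theorem 2.1.

**Theorem 3.2.** Under (I), $\lambda^*(\cdot,A,b)\in L^1(\Omega;\mathbb R^m)$ for almost every $(A,b)$. If also (D) holds and $\Phi$ is nondecreasing with $\int_1^\infty\Phi(t)t^{-3}dt<\infty$, then $\lambda^*(\cdot,A,b)$ satisfies (4) for almost every $(A,b)$. In particular, under (I) and (D), for almost every $(A,b)$ it belongs to all the spaces $L^r$, $1\le r<2$.

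**Proof.** Let $K$ be a bounded cube in the space of pairs $(A,b)$. As a function of $b_i$, the value $v$ is nondecreasing, and its finite values lie in an interval of length $V(s)$. Hence $\int_{\mathbb R}\lambda_i^*\,db_i\le V(s)$. So $\lambda^*$ is integrable over $\Omega\times K$, and the first assertion follows from the Fubini theorem.

Under (D), let $\chi=\Phi$ on $(1,\infty)$ and $\chi=0$ on $[0,1]$. Apply (5) with $w$ the characteristic function of a cube, and integrate over the other rows. This gives
$$\int_K\chi(\lambda_i^*(s,A,b))\,dA\,db\le C\,L(s)V(s),$$
where $C$ depends only on $K$ and $\Phi$. Since
$$\Phi(|\lambda^*|_\infty)\le\Phi(1)+\sum_i\chi(\lambda_i^*),$$
the Fubini theorem gives the second assertion. For the last one, take $\Phi(t)=t^r$ along a sequence $r\uparrow2$. $\square$

## 4. Lower Bounds

All examples come from programs (2) with $m=1$. We write $g$ for $G$ and $(a,\beta)$ for $(A,b)$.

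**Lemma 4.1.** Consider such a program, a compact set $Q\subset\mathbb R^{n+1}$, and $\delta>0$. Suppose that the following conditions hold.

(a) The program is feasible for all parameters within distance $2\delta$ of $Q$.

(b) There is a Borel function $\ell:Q\to[0,\infty)$ with $\int_Q\Phi(\ell)=\infty$ such that, for $(a,\beta)\in Q$, every multiplier at every solution satisfies $|\lambda|\ge\ell(a,\beta)$.

Let $\Omega:=Q+\delta\mathbb B$ carry Lebesgue measure. Keep $f,\Theta,\Lambda$ independent of $s$, and put
$$G(s,y):=g(y)-\langle s',y\rangle+s'',\qquad s=(s',s'')\in\Omega .$$
Then, for every $p$ and all $|(A,b)|\le\delta$, problem (1) is solvable and no solution has a KKT function satisfying (4).

**Proof.** The program at $s$ is the given one with parameter $s+(A,b)$. As $s$ runs through $\Omega$, this parameter covers $Q$ and stays within distance $2\delta$ of $Q$. Solvability follows from (a). By (b), the integral in (4) is at least $\int_Q\Phi(\ell)$. $\square$

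### 4.1. Inequality Constraints

**Example 4.1.** Let $n=1$, $\Theta=[0,2]$, $\Lambda=\mathbb R_-$, and
$$f(y)=y,\qquad g(y)=-4\max\{y-1,0\}.$$
With $Q=[0,1]^2$ and $\delta=1/2$, the point $y=2$ verifies (a). For $0<\beta<a<1$, the solution is $\beta/a$ and its only multiplier is $1/a$. Put $\ell:=1/a$ on this triangle and $\ell:=0$ elsewhere. Then
$$\int_Q\Phi(\ell)\ge\int_0^1a\,\Phi(1/a)\,da=\int_1^\infty\Phi(t)t^{-3}dt .$$
By Lemma 4.1, this proves the necessity in Theorem 2.1(i).

**Remark 4.1.** On the same triangle, the pseudo-Lipschitz modulus used in Ref. 1, Theorem 3.3, equals $1/a$. For $p\ge2$, the hypothesis that it belongs to $L^p$ thus fails for an open set of perturbations. Theorem 3.2 applies to this example for every $p$.

We turn to the necessity in Theorem 2.1(ii). The objective will oscillate rapidly, so that the phase of an optimal point nearly determines the coefficient $a_1$. The constraint function uses this phase to cancel $a_1$ almost exactly, which makes the multiplier large.

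**Theorem 4.1.** Let $\omega$ be a non-Lipschitz modulus and let $\limsup_{t\to\infty}\Phi(t)/t=\infty$. Then the assumptions of Lemma 4.1 hold for a program with $n=2$, $\Lambda=\mathbb R_-$, a rectangle $\Theta$, a locally Lipschitz $g$, and a $C^1$ function $f$ satisfying
$$|\nabla f(y)-\nabla f(y')|\le\omega(|y-y'|).$$

**Proof.** *Step 1: The data.* Choose $T_k\ge2$ with $\Phi(T_k)\ge4^kT_k$, and put $\varepsilon_k:=1/(3T_k)$ for $k\ge1$. For frequencies $\nu_k\ge4$, put
$$\alpha_k:=2^{-k-1}\omega(1/\nu_k)/\nu_k,\qquad C_k:=1+3\sum_{j<k}\alpha_j\nu_j^2 .$$
As $\nu_k\to\infty$, we have $\alpha_k\to0$ and $\alpha_k\nu_k^2\to\infty$. So the frequencies can be chosen successively such that
$$\alpha_1\le\tfrac18,\qquad\alpha_{k+1}\le\alpha_k\varepsilon_k^2/24,\qquad\alpha_k\nu_k^2\varepsilon_k^2\ge3\pi^2C_k .\tag{10}$$
In particular, $\sum\alpha_k\le1/4$. Define
$$h(z):=\sum_k\alpha_k\sin\nu_kz,\qquad c(z):=\frac{z^2}2+\frac12\sum_k\alpha_k\sin^2\nu_kz,\qquad f(y):=y_1-h(y_2).$$
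These functions are $C^1$, because $\sum\alpha_k\nu_k<\infty$. Concavity and monotonicity of $\omega$ give $\omega(1/\nu)\min\{2,\nu r\}\le2\omega(r)$. Therefore
$$|h'(z)-h'(z')|\le\sum_k2^{-k}\omega(|z-z'|)=\omega(|z-z'|),$$
so $\nabla f$ has the required modulus.

Divide $I_k:=[2^{-k},2^{1-k}]$ into an even number of subintervals of equal length
$$\tau_k\le\min\{1/\nu_k,\ \alpha_k\varepsilon_k^2/12\}.\tag{11}$$
Let $S_k$ be the continuous function that vanishes outside $I_k$ and has slopes $+1,-1,+1,\dots$ on these subintervals. Thus $0\le S_k\le\tau_k$. Call the subintervals with slope $+1$ *rising*.

In the coordinates $t=f(y)$, $z=y_2$, define
$$g(y):=c(z)+\sum_k(\sin\nu_kz-2\varepsilon_k)S_k(t)-M\max\{t-1,0\},$$
where $M>0$ will be fixed at the end. At most one term of the sum is nonzero at any point. The sum is 2-Lipschitz in $t$ and, by (11), 1-Lipschitz in $z$. Hence $g$ is locally Lipschitz.

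Let $\Theta:=[-1,2]\times[-3,3]$. It contains all points with $0\le t\le1$ and $|z|\le3$, and these points satisfy $-1<y_1<2$.

*Step 2: The phase of a maximizer.* Fix $a\in(1/2,1)\times(0,1)$. For $t\le1$, completing squares shows that $q_a(t,z):=\langle a,y\rangle-g(y)$ equals
$$a_1t+\kappa(a)-D(z)-\sum_k(\sin\nu_kz-2\varepsilon_k)S_k(t),$$
where $\kappa(a)$ depends only on $a$ and
$$D(z):=\tfrac12(z-a_2)^2+\tfrac12\sum_j\alpha_j(\sin\nu_jz-a_1)^2 .$$
Put $\psi_a(t):=\max_{|z|\le3}q_a(t,z)$ for $0\le t\le1$. We claim that, for $t\in I_k$, every maximizer $z$ satisfies
$$|\sin\nu_kz-a_1|\le\varepsilon_k .\tag{12}$$

Let $D_k$ be $D$ with the terms $j\ge k$ omitted, and let $z_0$ minimize $D_k$ on $\mathbb R$. Since $D_k(a_2)\le1/2$, we have $|z_0-a_2|\le1$. Choose $z_1$ with $|z_1-z_0|\le\pi/\nu_k$ and $\sin\nu_kz_1=a_1$. Then $|z_1|\le3$. From $D_k'(z_0)=0$ and $|D_k''|\le C_k$, we obtain
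$$D(z_1)\le D_k(z_0)+\frac{\pi^2C_k}{2\nu_k^2}+2\sum_{j>k}\alpha_j .$$
The inequality $q_a(t,z)\ge q_a(t,z_1)$ gives $D(z)\le D(z_1)+2\tau_k$. On the other hand,
$$D(z)\ge D_k(z_0)+\tfrac12\alpha_k(\sin\nu_kz-a_1)^2 .$$
Consequently,
$$\tfrac12\alpha_k(\sin\nu_kz-a_1)^2\le\frac{\pi^2C_k}{2\nu_k^2}+2\sum_{j>k}\alpha_j+2\tau_k .$$
By (10) and (11), each term on the right is at most $\alpha_k\varepsilon_k^2/6$. This proves (12).

*Step 3: The multipliers.* On each subinterval of $I_k$, the function $q_a(\cdot,z)$ is affine. If $z$ satisfies (12), its slope lies in $[\varepsilon_k,3\varepsilon_k]$ on the rising subintervals. On the others, it is at least $2a_1-3\varepsilon_k\ge\varepsilon_k$. For $t<t'$ in one subinterval, a maximizer at $t$ therefore gives
$$\psi_a(t')-\psi_a(t)\ge\varepsilon_k(t'-t).$$
Since $\psi_a$ is continuous, it is strictly increasing on $[0,1]$.

Let $E_k$ consist of the pairs $(a,\psi_a(t))$ with $a\in(1/2,1)\times(0,1)$ and $t$ interior to a rising subinterval of $I_k$. These sets are open, disjoint, and uniformly bounded, and
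$$\operatorname{meas}E_k\ge2^{-k-2}\varepsilon_k .$$

Let $(a,\beta)=(a,\psi_a(t))\in E_k$. Points with $0\le f(y)<t$ are infeasible, because $\psi_a$ is strictly increasing. Points with $f(y)<0$ are infeasible, because $q_a(t',z)<q_a(0,z)$ for $t'<0$. So the solutions are the points $(t,z)$ at which $z$ is a maximizer.

Near such a point, $f$ and $g$ are $C^1$, and normals to $\Theta$ have zero first component. The first component of the stationarity condition in (3) reads
$$1-\lambda\,\frac{\partial q_a}{\partial t}(t,z)=0 .$$
Thus $\lambda\ge1/(3\varepsilon_k)=T_k$.

Let $Q$ be the closure of $\bigcup_kE_k$. Put $\ell:=T_k$ on $E_k$ and $\ell:=0$ elsewhere. Then (b) holds, since
$$\Phi(T_k)\operatorname{meas}E_k\ge2^k/12 .$$
The set $Q$ does not depend on $M$, and $g(2,0)=-M$. Hence (a) holds with $\delta=1$ for large $M$. $\square$

### 4.2. Equality Constraints

For $\xi\in\mathbb R^2$, let $\Pi(\xi)$ be the line $\{y\mid y_2=\xi_1y_1+\xi_2\}$. The parameters of the lines through a point $P$ form a line of slope $-P_1$ in the $\xi$-plane. We apply this standard duality to a Nikodym set. The result is a union of segments that many lines meet only at very small angles, much like the Venetian blinds of geometric measure theory (Refs. 12–13).

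**Lemma 4.2.** Let $W\subset(0,1)^2$ be a nonempty open set and let $J\subset(-1,0)$ be a nonempty open interval. There is $c>0$ with the following property. For every sufficiently small $\varepsilon>0$, there exist a finite union $\Sigma\subset J\times[-2,2]$ of closed segments and a Borel set $F\subset W$ with $\operatorname{meas}F\ge c$ such that:

(i) some line $\Pi(\xi)$ with $\xi\in W$ misses $\Sigma$;

(ii) for $\xi\in F$, the line $\Pi(\xi)$ meets $\Sigma$, and near each intersection point $\Sigma$ coincides with a line whose slope differs from $\xi_1$ by less than $2\varepsilon$.

**Proof.** Choose open squares $Q_1,Q_2\subset W$ whose projections onto the first axis have distance $d>0$.

By Theorem 5.3, each point of the unit disc lies on a line whose other points belong to a fixed null set. After exchanging the coordinates if necessary, these lines have slopes in $[-1,1]$ for a set of points of positive outer measure. Apply the affine map
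$$\xi\mapsto\xi^0+\rho\,(\xi_1,\ \kappa\xi_1+\rho\xi_2),$$
where $\xi^0\in Q_1$, $\kappa\in-J$, and $\rho>0$ is small. It turns a slope $u$ into $\kappa+\rho u$. We obtain a null set $\mathcal N$ and a set $Z\subset Q_1$ of outer measure $4c>0$. Each $\xi\in Z$ lies on a line with slope in $-J$ whose other points belong to $\mathcal N$.

Let $\varepsilon\le d$. Choose an open set $O\supset\mathcal N$ with $\operatorname{meas}O<\min\{c,\operatorname{meas}Q_2\}$. Given $\xi\in Z$, denote the slope of its line by $-P_1$, and let $P\in\Pi(\xi)$ have first coordinate $P_1$. Then $P\in J\times[-1,1]$. No line with parameter in the compact set
$$K_\xi:=\{\xi'\in[0,1]^2\setminus O\mid|\xi_1'-\xi_1|\ge\varepsilon\}$$
passes through $P$. By compactness, all these lines miss a common neighborhood of $P$. Inside this neighborhood and inside $J\times[-2,2]$, choose a nondegenerate closed segment $\Sigma_\xi$ with midpoint $P$ and slope $\xi_1+\varepsilon$.

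The parameters in $Q_1$ whose lines strictly separate the endpoints of $\Sigma_\xi$ form an open neighborhood of $\xi$. These neighborhoods cover $Z$. Hence finitely many of them have a union $U$ of measure at least $2c$. Let $\Sigma$ be the union of the corresponding segments.

Except at finitely many endpoints and crossings, $\Sigma$ coincides locally with a line. The parameters of lines through these exceptional points form a null set. Let $F$ be $U\setminus O$ with this null set removed. Then $\operatorname{meas}F\ge c$.

If $\xi'\in F$ and $\Pi(\xi')$ meets $\Sigma_\xi$, then $\xi'\notin K_\xi$, and so $|\xi_1'-\xi_1|<\varepsilon$. This proves (ii). Every point of the nonempty set $Q_2\setminus O$ belongs to all $K_\xi$, which proves (i). $\square$

**Theorem 4.2.** Let $\Phi$ be unbounded. Then there is a compact set $\Theta\subset\mathbb R^2$ such that the assumptions of Lemma 4.1 hold with $f(y)=y_1$, $g(y)=y_2$, and $\Lambda=\{0\}$.

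**Proof.** Put $W_1:=(0,1)^2$ and $J_k:=(-1/k,-1/(k+1))$. Given a nonempty open set $W_k$, let $c_k$ be the constant of Lemma 4.2 for $W_k$ and $J_k$. Choose $T_k>0$ with $\Phi(T_k)c_k\ge k$. The lemma, applied with a small $\varepsilon_k\le1/(2T_k)$, gives $\Sigma_k$ and $F_k$. The set
$$W_{k+1}:=\{\xi\in W_k\mid\Pi(\xi)\cap\Sigma_k=\emptyset\}$$
is open and nonempty, so the construction continues. The sets $F_k$ are disjoint. Define
$$\Theta:=\big(\{0\}\times[-4,4]\big)\cup\bigcup_k\Sigma_k .$$
This set is compact and coincides with $\Sigma_k$ in the open strip $J_k\times\mathbb R$.

For $a_2<1$, the equation $g(y)-\langle a,y\rangle+\beta=0$ describes the line $\Pi(\xi)$ with
$$\xi=\xi(a,\beta):=(a_1,-\beta)/(1-a_2).$$
Let $Q:=[0,1]\times[0,1/4]\times[-1,0]$ and $\delta:=1/8$. Within distance $2\delta$ of $Q$, we have $|\xi_2|\le5/2$. Thus $(0,\xi_2)$ is feasible, and (a) holds.

The disjoint sets
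$$E_k:=\{(a,\beta)\mid0\le a_2\le1/4,\ \xi(a,\beta)\in F_k\}\subset Q$$
have measure at least $\frac14(\frac34)^2c_k\ge c_k/8$. For $(a,\beta)\in E_k$, the line misses $\Sigma_1,\dots,\Sigma_{k-1}$ and meets $\Sigma_k$. The solution, which is the leftmost point of $\Theta$ on the line, therefore belongs to $\Sigma_k$.

Near the solution, $\Theta$ is a line of some slope $u$ with $|u-\xi_1|<2\varepsilon_k$. Taking the inner product of the stationarity condition in (3) with $(1,u)$ gives
$$1+\lambda(1-a_2)(u-\xi_1)=0 .$$
Hence $|\lambda|\ge T_k$. Since $\Phi(T_k)\operatorname{meas}E_k\ge k/8$, condition (b) holds with $\ell:=T_k$ on $E_k$ and $\ell:=0$ elsewhere. $\square$

Together with Lemma 4.1, Theorems 4.1 and 4.2 complete the proof of Theorem 2.1. In particular, for general closed $\Lambda$, the two hypotheses of Ref. 1, Theorem 3.3, discussed in the introduction cannot be replaced by a generic affine perturbation.

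## 5. Appendix

The first statement is due to Chabrillac and Crouzeix (Ref. 14).

**Theorem 5.1.** A function $\mathbb R^m\to\mathbb R$ that is nondecreasing in each variable is Fréchet differentiable almost everywhere.

The second is a case of the area formula (Ref. 15, Theorems 3.1.8 and 3.2.5).

**Theorem 5.2.** Let a real function $h$ be differentiable at every point of a measurable set $B\subset\mathbb R$ and injective on $B$. Then $h(B)$ is measurable and, for every Borel function $u\ge0$,
$$\int_Bu(h(\beta))\,|h'(\beta)|\,d\beta=\int_{h(B)}u(t)\,dt .$$

The third is the whole-plane version of the Nikodym construction; see Ref. 12 or Ref. 13, Chapter 11.

**Theorem 5.3.** There is a Lebesgue null set $\mathcal N\subset\mathbb R^2$ such that every point of $\mathbb R^2$ lies on a line all of whose other points belong to $\mathcal N$.
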